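# Local Versus Global Channel Knowledge in Gaussian Vector Multiple-Access Channels With Independent Fading: A Sharp Factor of e in Power

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multiuser water-filling, the input covariance of each user depends on the channels of all users. This correspondence determines the worst-case cost of letting it depend on the user's own channel only. The setting is an ergodic Gaussian vector multiple-access channel with known fading statistics and a receiver that knows all channels. If the users fade independently, then local knowledge with $e$ times the power (4.34 dB) achieves the entire capacity region of global knowledge. At equal power, all users together lose at most 1/2 nat per real output dimension. These bounds hold for any number of users and antennas and at any signal-to-noise ratio, and neither constant can be lowered in this generality. For dependent fading, the sharp factor is the number of users. For the sum capacity, with independent fading and shared randomness, the factor $e$ drops to $1+\epsilon$ if the receiver broadcasts an average of $O(m^2\min\{m,1/\epsilon\}\log(1/\epsilon))$ bits per fading state, where $m$ is the output dimension. For $m\ge2$ and small $\epsilon$, such schemes need $\Omega(m^2\log(1/\epsilon))$ bits on some channels.**

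***Index Terms*—Channel capacity, distributed channel state information, fading channels, limited feedback, matrix inequalities, multiple-access channels, multiple-antenna systems, power control, water-filling.**

## I. Introduction

A transmitter in a fading multiple-access channel has *global* channel knowledge if it sees the current channel matrices of all users, and *local* knowledge if it sees only its own. Local knowledge can often be obtained by reciprocity from a downlink pilot. Global knowledge has to be distributed by the receiver, and its size grows with the number of users $K$.

The classical solutions of the input optimization problem assume global knowledge. Knopp and Humblet [2] and Tse and Hanly [3] found the optimal power allocations for scalar channels. For vector channels, Yu, Rhee, Boyd, and Cioffi [1] showed that the sum capacity is attained exactly when every user water-fills against the noise and the signals of the others, and they computed this solution by iterative water-filling. Both the power and the directions of each user then change whenever any other user's channel changes. It is natural to ask how much of the capacity is due to this coordination.

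Local knowledge has been studied mostly for scalar channels, beginning with Shamai and Telatar [4]. Single-letter capacity formulas are given by Das and Narayan [5] and Jafar [6], but the optimal local policy has no known closed form and is computed numerically [7]. Hwang, Malkin, El Gamal, and Cioffi [8] compared scalar sum capacities under complete and distributed knowledge. Qin and Berry [9] showed that in a collision model, channel-aware ALOHA asymptotically retains a fraction $1/e$ of the scheduled throughput. For single-antenna users and a multiple-antenna receiver, Viswanath, Tse, and Anantharam [10] showed that a local policy is asymptotically optimal in a large random system.

The general vector channel raises two further difficulties. First, a user who does not see the interference cannot steer away from it. Second, a guarantee of a fixed fraction of the rate, such as those in [9] or in the theory of correlation gaps [11], permits an unbounded loss at high signal-to-noise ratio (SNR). No earlier bound on the loss in power appears to be uniform over the number of users, the number of antennas, the SNR, and the fading laws.

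The main result of this correspondence is such a bound, with the best constant. Take any policy that uses global knowledge, and let each user transmit with the *conditional mean of its covariance given its own channel*. If the users fade independently, then a power increase by the factor $e$ restores all $2^K-1$ rate constraints at once. Without the increase, the total loss is at most $m/2$ nats. This resembles the bound of $(K-1)m/2$ nats proved in [1] for one iteration of water-filling. However, it concerns missing information rather than unfinished computation, and it does not grow with $K$.

A second result is that, for the sum capacity, most of the remaining loss can be recovered by a broadcast message whose length does not depend on $K$, the numbers of transmit antennas, the SNR, or the fading laws. Limited feedback for multiple-antenna uplinks was studied in [12], [13], where the transmitters obtain their channel knowledge from the feedback. Here the message supplements local knowledge, as in the coordination complexity model of [14].

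Section II states the model. Section III proves a determinant inequality and derives the main result from it. Section IV shows that the constants are sharp and treats dependent fading. Section V studies feedback, and Section VI concludes.

Several ingredients come from other fields. The inequality of Section III is related to the concave-function inequalities for conditional expectations of Burkholder [15] and their noncommutative versions [16]. Those concern nested $\sigma$-fields and have a constant in front of the expectation. Here the $\sigma$-fields are independent, and the constant is inside the logarithm. The interpolation uses the standard noise operator on a product space [17]. Section V adapts geometric coresets [18], the sampling lemma [19], and randomized rounding for determinants [20].

## II. Problem Formulation

The channel is

$$\boldsymbol Y=\sum_{i=1}^K H_i\boldsymbol X_i+\boldsymbol Z \tag{1}$$

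where $H_i$ is a real random $m\times n_i$ matrix and the noise has been whitened, so that $\boldsymbol Z\sim\mathcal N(0,I)$. The state $H=(H_1,\dots,H_K)$ is independent and identically distributed over time and is known to the receiver. Its law is known to all terminals and satisfies $\mathbb E\log(1+\|H_i\|)<\infty$, which makes all rates finite. The fading is called *independent* if $H_1,\dots,H_K$ are independent. The entries of one matrix $H_i$ may have any joint law, so antenna correlation and frequency selectivity are included.

Logarithms are natural unless marked otherwise, $|\cdot|$ is the determinant, and $\succeq$ is the semidefinite order.

Let $P=(P_1,\dots,P_K)$ with $P_i>0$. A *policy* of power $P$ is a collection $S$ of measurable functions $S_i(H)\succeq0$ with $\mathbb E\operatorname{tr}S_i\le P_i$. It is *local* if each $S_i$ depends on $H_i$ only. A policy achieves the nonnegative rate vectors that satisfy

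$$\sum_{i\in A}R_i\le f_A(S):=\frac12\,\mathbb E\log\Big|I+\sum_{i\in A}H_iS_iH_i^T\Big|\qquad\text{for all }A\subseteq\{1,\dots,K\}. \tag{2}$$

Let $\mathcal C_{\rm g}(P)$ be the closure of the union of these regions over all policies of power $P$, and let $\mathcal C_{\rm l}(P)$ be the same for local policies. These are the standard ergodic capacity regions with causal global and local knowledge [3], [5], [6]. Only the expression (2) is used below. The sum capacities are denoted by $C_{\rm g}(P)$ and $C_{\rm l}(P)$.

Knowledge of one's own channel can be worth an arbitrarily large factor in power. For a single scalar user whose gain is 1 with probability $\delta$ and 0 otherwise, the factor is $1/\delta$. The next section shows that knowledge of the other channels behaves differently.

## III. Averaged Water-Filling

### A. A Determinant Inequality

*Theorem 1:* Let $\xi_1,\dots,\xi_K$ be independent. Let $V_1,\dots,V_K$ be positive semidefinite $m\times m$ matrices, each a measurable function of $(\xi_1,\dots,\xi_K)$, with $\mathbb E[\operatorname{tr}V_i\mid\xi_i]<\infty$ almost surely. Then

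$$\mathbb E\log\Big|I+\sum_{i=1}^KV_i\Big|\le\mathbb E\log\Big|I+e\sum_{i=1}^K\mathbb E[V_i\mid\xi_i]\Big|. \tag{3}$$

The proof needs one deterministic estimate. In its application, $V$ is the received covariance of one user, $N$ is the noise plus interference that this user faces, and $B$ is the average of $N$ over this user's state.

*Lemma 1:* Let $0\le\rho\le1$, $N\succ0$, $B\succ0$, and $V\succeq0$. If $N\succeq(1-\rho)B$, then

$$\operatorname{tr}\big[(N+V)^{-1}(N-B-\rho V)\big]\le\operatorname{tr}\big[B^{-1}(N-B)\big]. \tag{4}$$

*Proof:* The statement is unchanged if each matrix is multiplied on both sides by $B^{-1/2}$, so assume $B=I$. Put $T=N+V$ and $M=N-(1-\rho)I\succeq0$. Expansion gives

$$N-I-\rho V=NM-(N-I)^2-\rho T.$$

The matrices $N$ and $M$ commute, so $NM\succeq0$. Since $T^{-1}\preceq N^{-1}$, it follows that $\operatorname{tr}(T^{-1}NM)\le\operatorname{tr}M$. Also, $\operatorname{tr}[T^{-1}(N-I)^2]\ge0$. The left side of (4) is therefore at most $\operatorname{tr}M-\rho m=\operatorname{tr}(N-I)$. □

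*Proof of Theorem 1:* The idea is to let each matrix gradually forget the other variables while its size is increased, and to show that the objective never falls along the way.

It suffices to treat bounded $V_i$. In general, apply the bounded case to $V_i\mathbf 1\{\operatorname{tr}V_i\le n\}$. Truncation can only lower the right side of (3), and the left side converges monotonically as $n\to\infty$.

Let $\mathbb E_j$ denote integration over $\xi_j$ with the other variables fixed. These operators are commuting projections, and they preserve positive semidefiniteness. For $0\le\rho\le1$, define

$$\mathsf M_j=\rho\,\mathrm{Id}+(1-\rho)\mathbb E_j,\qquad V_i(\rho)=\Big(\prod_{j\ne i}\mathsf M_j\Big)V_i .$$

Then $V_i(\rho)\succeq0$ and $V_i(1)=V_i$. By independence, $V_i(0)=\mathbb E[V_i\mid\xi_i]$.

Two properties are needed. First, $\rho\,d\mathsf M_j/d\rho=(\mathrm{Id}-\mathbb E_j)\mathsf M_j$, so

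$$\rho V_i'(\rho)=\sum_{j\ne i}\big(V_i(\rho)-\mathbb E_jV_i(\rho)\big). \tag{5}$$

Second, for $j\ne i$, one can write $V_i(\rho)=\rho U+(1-\rho)\mathbb E_jU$ with $U\succeq0$. Then $\mathbb E_jV_i(\rho)=\mathbb E_jU$, and hence

$$V_i(\rho)\succeq(1-\rho)\,\mathbb E_jV_i(\rho). \tag{6}$$

Now set

$$\Phi(\rho)=\mathbb E\log\Big|I+e^{1-\rho}\sum_iV_i(\rho)\Big|$$

so that (3) reads $\Phi(1)\le\Phi(0)$. Define

$$T=e^{\rho-1}I+\sum_iV_i(\rho),\qquad N_j=T-V_j(\rho),\qquad B_j=\mathbb E_jN_j.$$

Each $V_i(\rho)$ is a polynomial in $\rho$ with bounded coefficients, so $\Phi$ is continuous and may be differentiated under the expectation. Summing (5) over $i$ and exchanging the sums gives $\rho\sum_iV_i'(\rho)=\sum_j(N_j-B_j)$. Thus

$$\rho\,\Phi'(\rho)=\sum_{j=1}^K\mathbb E\operatorname{tr}\Big[T^{-1}\big(N_j-B_j-\rho V_j(\rho)\big)\Big]. \tag{7}$$

By (6), $N_j\succeq(1-\rho)B_j$. Lemma 1 bounds the $j$th term of (7) by $\mathbb E\operatorname{tr}[B_j^{-1}(N_j-B_j)]$. This is zero, because $B_j$ does not depend on $\xi_j$ and $\mathbb E_jN_j=B_j$. Hence $\Phi'\le0$ on $(0,1)$. □

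### B. Capacity Region

Theorem 1 suggests the following way to decentralize a policy.

*Algorithm 1:* Averaged water-filling

1. Offline, find the desired global policy $S$. For the sum capacity, this is the multiuser water-filling solution of [1].
2. Offline, compute $\bar S_i(h)=\mathbb E[S_i(H)\mid H_i=h]$ for each user.
3. In each fading state, user $i$ transmits with covariance $\bar S_i(H_i)$.

The policy $\bar S$ is local and uses the same average powers as $S$.

*Theorem 2:* Suppose that the fading is independent. For every policy $S$ and every set $A$ of users,

$$f_A(S)\le f_A(e\bar S)\le f_A(\bar S)+\frac m2. \tag{8}$$

Consequently,

$$\mathcal C_{\rm l}(P)\subseteq\mathcal C_{\rm g}(P)\subseteq\mathcal C_{\rm l}(eP). \tag{9}$$

Moreover, for every $R\in\mathcal C_{\rm g}(P)$ there is an $R'\in\mathcal C_{\rm l}(P)$ with $R'\le R$ and $\sum_i(R_i-R_i')\le m/2$.

*Proof:* Apply Theorem 1 with $\xi_i=H_i$, taking $V_i=H_iS_iH_i^T$ for $i\in A$ and $V_i=0$ otherwise. Since $\mathbb E[H_iS_iH_i^T\mid H_i]=H_i\bar S_iH_i^T$, this gives the first inequality in (8), and (9) follows. The second inequality holds because $|I+eV|\le e^m|I+V|$ for $V\succeq0$.

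For the last claim, let $R$ satisfy (2) for $S$. The function $A\mapsto f_A(\bar S)$ is nondecreasing, submodular, and zero on the empty set. Edmonds' theorem [21] states that for such a function, the maximum of $\sum_iR'_i$ over the vectors $0\le R'\le R$ satisfying (2) for $\bar S$ equals

$$\min_A\Big\{f_A(\bar S)+\sum_{i\notin A}R_i\Big\}.$$

By (8), this is at least $\sum_iR_i-m/2$. The claim passes to the closure by compactness. □

Averaging preserves every closed convex constraint on $S_i$ that depends only on $H_i$. The bound of $m/2$ nats therefore also holds under per-state power limits, per-antenna limits, and spectral masks.

The proof also covers noisy estimates $\hat H_i$ that are known to the receiver, provided that the pairs $\xi_i=(H_i,\hat H_i)$ are independent. In that case, sharing all estimates among the transmitters is worth at most a factor of $e$. For complex channels the proof is identical, with $m$ in place of $m/2$.

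## IV. Sharpness

### A. Independent Fading

The extremal channels have gains so widely spread that only the strongest user matters. A user with local knowledge then wastes power in the states where it is not the strongest.

*Lemma 2:* Let $L_1,\dots,L_K$ be positive integer random variables with finitely many values, whose maximum is attained at a unique index $J$. Put

$$q_i(l)=\Pr(J=i\mid L_i=l),\qquad\gamma=-\mathbb E\log q_J(L_J).$$

Let $H_i=M^{L_i/2}I_m$ and $P_i=m\Pr(J=i)>0$. Then for every $c>0$,

$$\liminf_{M\to\infty}\big[C_{\rm g}(P)-C_{\rm l}(cP)\big]\ge\frac m2(\gamma-\log c). \tag{10}$$

*Proof:* Letting user $J$ alone transmit, with covariance $I$, gives $C_{\rm g}(P)\ge\frac m2\mathbb E[L_J]\log M$.

For a local policy of power $cP$, write $\operatorname{tr}S_i=m\,p_i(L_i)$. Then $\sum_i\mathbb Ep_i(L_i)\le c$. So $p_i(L_i)\le\beta$ almost surely, for a constant $\beta$ independent of $M$ and of the policy. Put $\eta=(1+K\beta)/M$. By the arithmetic–geometric mean inequality, the sum rate is at most

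$$\frac m2\mathbb E\log\Big(1+\sum_iM^{L_i}p_i(L_i)\Big)\le\frac m2\mathbb E[L_J]\log M+\frac m2\mathbb E\log\big(p_J(L_J)+\eta\big).$$

Jensen's inequality and the definition of $q_i$ give

$$\mathbb E\log\frac{p_J(L_J)+\eta}{q_J(L_J)}\le\log\sum_i\mathbb E\big[p_i(L_i)+\eta\big]\le\log(c+K\eta).$$

Hence $\mathbb E\log(p_J(L_J)+\eta)\le\log(c+K\eta)-\gamma$. Let $M\to\infty$. □

*Theorem 3:* Fix $m\ge1$, $K\ge2$, and $0<a<1-1/K$. There are a channel with independent fading and a power vector $P$ such that

$$C_{\rm l}(e^aP)<C_{\rm g}(P)\qquad\text{and}\qquad C_{\rm g}(P)-C_{\rm l}(P)>\frac{am}2.$$

In particular, for every $m$, the constants $e$ and $m/2$ in Theorem 2 are the smallest that hold for all $K$.

*Proof:* Let $U_1,\dots,U_K$ be independent and uniform on $(0,1)$, with maximum $U_*$. Put $\zeta_i=\lceil nU_i\rceil$ and $L_i=K\zeta_i+i$, where $n\ge2$. The $L_i$ are distinct. The event $J=i$ requires $\zeta_j\le\zeta_i$ for all $j$, so $q_i(L_i)\le(\zeta_i/n)^{K-1}$. By dominated convergence as $n\to\infty$,

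$$\gamma\ge(K-1)\,\mathbb E\log\frac n{\lceil nU_*\rceil}\longrightarrow(K-1)\,\mathbb E\log\frac1{U_*}=\frac{K-1}K.$$

Choose $n$ with $\gamma>a$, and apply Lemma 2 with $c=e^a$ and with $c=1$. □

### B. Dependent Fading

Without independence, the loss can grow with the number of users.

*Theorem 4:* For every joint law of the channels, $\mathcal C_{\rm g}(P)\subseteq\mathcal C_{\rm l}(KP)$. For each $m$ and $K\ge2$, no factor smaller than $K$ holds for all joint laws.

*Proof:* Fix $A$, define $V_i$ as in the proof of Theorem 2, and put $\bar V_i=\mathbb E[V_i\mid H_i]$ and $\bar V=\sum_i\bar V_i$. Concavity of $\log|\cdot|$ gives

$$2f_A(S)-2f_A(K\bar S)\le\sum_{i=1}^K\mathbb E\operatorname{tr}\big[(I+K\bar V)^{-1}(V_i-\bar V)\big].$$

Each term is nonpositive, because

$$\begin{aligned}\mathbb E\operatorname{tr}[(I+K\bar V)^{-1}V_i]&\le\mathbb E\operatorname{tr}[(I+K\bar V_i)^{-1}V_i]\\&=\mathbb E\operatorname{tr}[(I+K\bar V_i)^{-1}\bar V_i]\le\mathbb E\operatorname{tr}[(I+K\bar V)^{-1}\bar V].\end{aligned}$$

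The last step holds since $K\operatorname{tr}[(I+KV)^{-1}V]=m-\operatorname{tr}(I+KV)^{-1}$ is nondecreasing in $V$. This proves the inclusion.

For sharpness, let $J$ and $\zeta$ be independent and uniform on $\{1,\dots,K\}$ and $\{1,\dots,n\}$, and put $L_i=\zeta+\mathbf 1\{J=i\}$. Then $q_i(l)=1/K$ for $2\le l\le n$, and $q_i(n+1)=1$. So $\gamma=(1-1/n)\log K$, and Lemma 2 applies with $n$ large. □

## V. Sum Capacity With Common Feedback

A *feedback scheme* has three components:

- a random variable $Q$, independent of $H$ and known to all terminals;
- a binary word $W=W(Q,H)$, broadcast by the receiver in each fading state and taken from a prefix-free set for each value of $Q$;
- input covariances $S_i(Q,W,H_i)$.

Gaussian codebooks then achieve the sum rate $\frac12\mathbb E\log|I+\sum_iH_iS_iH_i^T|$. Let $C_b(P)$ be the supremum of this rate over schemes with $\mathbb E\operatorname{tr}S_i\le P_i$ and mean word length at most $b$. Averaging over $Q$ shows that $C_b(P)\le C_{\rm g}(P)$. Time-sharing through $Q$ shows that $C_b$ is concave in $P$.

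### A. Achievability

*Theorem 5:* There is an absolute constant $c_0$ with the following property. If the fading is independent, $0<\epsilon\le1/2$, and

$$b\ge c_0\,m^2\min\{m,1/\epsilon\}\log(1/\epsilon)$$

then $C_b((1+\epsilon)P)\ge C_{\rm g}(P)$.

Naming even one user directly takes $\log_2K$ bits. The scheme avoids this by letting the users decide locally whether they are candidates for transmission. The receiver then has to distinguish only among the candidates. The selection rule is developed first.

Put $\delta=\epsilon/22$ and $k=(3/\delta)^m$. Every compact set $\mathcal D=-\mathcal D$ in $\mathbb R^m$ has a subset $\mathcal D'$ of at most $k$ points with

$$(1-\delta)\operatorname{conv}\mathcal D\subseteq\operatorname{conv}(\pm\mathcal D'). \tag{11}$$

To see this, work in the span of $\mathcal D$ with the norm whose unit ball is $\operatorname{conv}\mathcal D$, and take a maximal $\delta$-separated subset $\mathcal D'$. A volume comparison bounds its size by $(1+2/\delta)^m\le k$. Maximality gives $\operatorname{conv}\mathcal D\subseteq\operatorname{conv}(\pm\mathcal D')+\delta\operatorname{conv}\mathcal D$, and (11) follows by comparing support functions.

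For a finite indexed family $\mathcal F$ of centered, possibly degenerate ellipsoids, let $[\mathcal F]$ be the convex hull of its members and the origin. Let $\mathcal F_{-i}$ be the family with index $i$ removed, if present. Say that an ellipsoid $\mathcal E$ *escapes* $\mathcal F$ if $(1-\delta)\mathcal E\not\subseteq[\mathcal F]$.

By (11), $\mathcal F$ has a subfamily of at most $k$ members that no member of $\mathcal F$ escapes. Call the lexicographically first such subfamily the *core*. A member $\mathcal E_i$ outside the core does not escape $\mathcal F_{-i}$. Therefore,

$$\text{at most $k$ members }\mathcal E_i\text{ of }\mathcal F\text{ escape }\mathcal F_{-i}. \tag{12}$$

*Lemma 3:* Let $\mathcal E_1,\dots,\mathcal E_K$ be independent random centered ellipsoids, and let $0<\theta\le1$. There is a rule that decides from $\mathcal E_i$ and shared randomness whether $i$ is a candidate, such that:

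1. the mean number of candidates is at most $2k/\theta$;
2. with probability at least $1-\theta k$, the hull of the candidates' ellipsoids contains $(1-\delta)^3\mathcal E_i$ for every $i$.

*Proof:* Use the shared randomness to draw independent copies $\mathcal E_i'$ and to keep each one independently with probability $\theta$. Let $\mathcal F'$ be the family of kept copies. Let $\pi_i(\mathcal E)$ be the probability that $i$ is in the core of $\mathcal F'$, given that $i$ is kept and $\mathcal E_i'=\mathcal E$.

There are two kinds of candidates. Index $i$ is of the first kind with probability $\pi_i(\mathcal E_i)$, using a fresh shared coin. Let $\mathcal F$ be the family of ellipsoids $\mathcal E_i$ of the first kind; it is independent of $\mathcal F'$. Index $i$ is of the second kind if $\mathcal E_i$ escapes $\mathcal F'$.

The mean size of the core is $\theta\sum_i\mathbb E\pi_i(\mathcal E_i)$, so the first kind has mean count at most $k/\theta$. For the second kind, independence gives

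$$\Pr(\mathcal E_i\text{ escapes }\mathcal F')\le\Pr(\mathcal E_i\text{ escapes }\mathcal F'_{-i})=\theta^{-1}\Pr(i\text{ is kept and }\mathcal E_i'\text{ escapes }\mathcal F'_{-i}).$$

By (12), these terms sum to at most $k/\theta$. This proves the first claim.

Both $\mathcal E_i$ and $\mathcal E_i'$ are independent of $\mathcal F_{-i}$. Hence

$$\begin{aligned}\Pr(i\text{ is in the core of }\mathcal F'\text{ and }\mathcal E_i'\text{ escapes }\mathcal F)&\le\theta\,\mathbb E\big[\pi_i(\mathcal E_i')\mathbf 1\{\mathcal E_i'\text{ escapes }\mathcal F_{-i}\}\big]\\&=\theta\Pr(i\text{ is in }\mathcal F\text{ and }\mathcal E_i\text{ escapes }\mathcal F_{-i}).\end{aligned}$$

By (12), these terms sum to at most $\theta k$. If no member of the core of $\mathcal F'$ escapes $\mathcal F$, then $(1-\delta)^2[\mathcal F']\subseteq[\mathcal F]$. Every noncandidate satisfies $(1-\delta)\mathcal E_i\subseteq[\mathcal F']$, so the second claim follows. □

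*Proof of Theorem 5:* The first step is to replace the power constraints by prices. For $\lambda_1,\dots,\lambda_K>0$, let

$$\Lambda(H)=\max_{S_i\succeq0}\Big\{\log\Big|I+\sum_iH_iS_iH_i^T\Big|-\sum_i\lambda_i\operatorname{tr}S_i\Big\}.$$

Call $\sum_i\lambda_i\operatorname{tr}S_i$ the *cost*. It suffices to construct, for every $\lambda$, a scheme with mean word length at most $b$ and bounded cost such that almost surely

$$\log\Big|I+\sum_iH_iS_iH_i^T\Big|-\frac1{1+\epsilon}\sum_i\lambda_i\operatorname{tr}S_i\ge\Lambda(H). \tag{13}$$

Indeed, let $\mu\ge0$ be a supergradient of the concave nondecreasing function $2C_b$ at $(1+\epsilon)P$. Take $\lambda_i=(1+\epsilon)\mu_i+\eta$ with $\eta>0$. If the resulting scheme has sum rate $R$ and powers $P'$, then

$$2C_b((1+\epsilon)P)-(1+\epsilon)\mu\cdot P\ge2R-\mu\cdot P'\ge\mathbb E\Lambda(H)\ge2C_{\rm g}(P)-\lambda\cdot P.$$

Letting $\eta\to0$ gives the theorem.

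The second step is to produce a short list of beams. Let $D_i=(H_iH_i^T/\lambda_i)^{1/2}$ and

$$\mathcal E_i=\{H_ix:\lambda_i\|x\|^2\le1\}=\{D_iz:\|z\|\le1\}.$$

For any $v\in\mathcal E_i$, user $i$ can create the received covariance $t\,vv^T$ at cost at most $t$.

For each round $s=1,2,\dots$, apply Lemma 3 with $\theta=2^{-s}/k$. Also give each user an independent random label of $\lceil4\log_2k\rceil+5s+1$ bits. All this randomness is part of $Q$, and the rounds involve no communication. Call a round *good* if the containment in Lemma 3 holds and the candidates have distinct labels.

The containment fails with probability at most $2^{-s}$. By Markov's inequality, there are more than $2^{2s+1}k^2$ candidates with probability at most $2^{-s}$. Otherwise, a union bound shows that two candidates share a label with probability at most $2^{-s}$. The first good round $\sigma$, which the receiver can determine, thus satisfies $\Pr(\sigma>s)\le3\cdot2^{-s}$. In particular, $\mathbb E\sigma\le4$.

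Apply (11) to the unit sphere to obtain a fixed set $\mathcal Z$ of at most $k$ unit vectors. A *beam* is either zero or a vector $D_iz$, where $z\in\mathcal Z$ and $i$ is a candidate in round $\sigma$. Given $\sigma$, a beam is described to its owner by a label and an index, which take $O(\log k+\sigma)$ bits. The convex hull of the beams and their negatives contains $(1-\delta)^4\mathcal E_i$ for all $i$.

The third step is to quantize the total cost. Fix the state, and let $p$ be the cost of a maximizer in $\Lambda(H)$. If $p=0$, silence satisfies (13). Otherwise, the optimal received signal covariance is $pG$, where $G$ is a convex combination of matrices $vv^T$ with $v\in\bigcup_i\mathcal E_i$.

Let $\phi(t)=\log|I+tG|$, and let $a_j=g_j/(1+pg_j)$, where the $g_j$ are the eigenvalues of $G$. Since $p$ maximizes $\phi(t)-t$, one has $\sum_ja_j=\phi'(p)=1$. Consequently $p=\sum_jpa_j\le m$, and for $x\ge0$,

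$$\phi'(p+x)=\sum_j\frac{a_j}{1+xa_j}\ge\frac1{1+x}.$$

Let $t$ be $p$ rounded up to a multiple of $\delta$. Then

$$\phi(t)-\frac t{1+\delta}\ge\phi(p)-\frac p{1+\delta}\ge\Lambda(H). \tag{14}$$

The last step is to use only a few beams. The map $v\mapsto vv^T$ is convex in the semidefinite order. So there is a random beam $u$ with

$$(1-\delta)^8G\preceq G':=\mathbb E_u[uu^T].$$

Put $\tau=t(1-\delta)^{-8}$ and $d=\min\{m^2+1,\;m+\lceil m/\delta\rceil\}$. There are beams $u_1,\dots,u_d$ and weights $w_l\ge0$ with $\sum_lw_l\le1+\delta$ such that

$$\Big|I+\tau\sum_{l=1}^dw_lu_lu_l^T\Big|\ge|I+\tau G'|\ge e^{\phi(t)}. \tag{15}$$

If $d=m^2+1$, this follows from Carathéodory's theorem. Otherwise, draw the $u_l$ independently from the law of $u$, and set $w_l=(1+\delta)/d$. By the Cauchy–Binet formula, each principal $j\times j$ minor of $\sum_lw_lu_lu_l^T$ has mean equal to the corresponding minor of $G'$ times

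$$(1+\delta)^j\,\frac{d(d-1)\cdots(d-j+1)}{d^j}.$$

This factor is at least 1, because $(1+\delta)(d-m)\ge d$. Expansion in principal minors shows that (15) holds on average, and hence for some draw.

Round each weight up to a multiple of $\delta/d$, which preserves (15). Let the owners of the beams create the received covariance $\tau\sum_lw_lu_lu_l^T$. The cost is at most $t(1+2\delta)(1-\delta)^{-8}$. Since

$$(1+\delta)(1+2\delta)(1-\delta)^{-8}\le(1-11\delta)^{-1}\le1+\epsilon,$$

inequalities (14) and (15) imply (13).

The word $W$ lists $\sigma$ in unary, followed by $t$, the beams, and the weights. Its length is determined by $\sigma$, so the code is prefix-free. To make the choice measurable, the receiver sends the first such word that satisfies (13). The mean length is $O(d\log k+d\log(md/\delta))=O(dm\log(1/\epsilon))$, as required. □

### B. Converse

The feedback in Theorem 5 has the best order in $m$ for fixed small $\epsilon$, and the best order in $\epsilon$ for fixed $m\ge2$. In the example below, one user has to be told which subspace the other leaves free.

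*Theorem 6:* Let $m\ge2$, $r=\lfloor m/2\rfloor$, and $0<\epsilon\le1/2$. There are a two-user channel with independent fading and a power vector $P$ for which $C_b((1+\epsilon)P)\ge C_{\rm g}(P)$ implies

$$b\ge\frac{r^2}2\log_2\frac1{1218\,\epsilon}-1. \tag{16}$$

*Proof:* Assume $m=2r$; for odd $m$, add an output that receives only noise. Let $\Theta$ be uniform on the $r\times r$ matrices of spectral norm at most 1, and put

$$\Pi=\frac12\begin{bmatrix}I+(I-\Theta\Theta^T)^{1/2}&\Theta\\ \Theta^T&I-(I-\Theta^T\Theta)^{1/2}\end{bmatrix}.$$

The matrix $2\Pi-I$ is symmetric and orthogonal with trace zero, so $\Pi$ is a projection of rank $r$. Take

$$H_1=\epsilon^{-1/2}I,\qquad H_2=\epsilon^{-1}(I-\Pi),\qquad P_1=P_2=r.$$

The policy $S_1=\Pi$, $S_2=I-\Pi$ shows that $2C_{\rm g}(P)>3r\log(1/\epsilon)$. By hypothesis, some feedback scheme of power $(1+\epsilon)P$ therefore has an output covariance $T$ with

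$$\mathbb E\log|T|\ge3r\log(1/\epsilon). \tag{17}$$

Put $\tilde S=S_1+\epsilon I$ and $B=r\tilde S/\operatorname{tr}\tilde S$. Then $\mathbb E\operatorname{tr}\tilde S\le(1+3\epsilon)r$ and $\mathbb E\operatorname{tr}T\le\epsilon^{-2}(1+4\epsilon)r$. Let $U$ and $U_\perp$ be orthonormal bases of the range and kernel of $\Pi$, and put $\Delta=-\log|U^TBU|\ge0$. Note that $U^TTU=\epsilon^{-1}U^T\tilde SU$. Jensen's inequality gives

$$\begin{aligned}\mathbb E\log|U^TTU|&\le r\log(1/\epsilon)+3\epsilon r-\mathbb E\Delta,\\ \mathbb E\log|U_\perp^TTU_\perp|&\le r\log(\mathbb E\operatorname{tr}T/r)\le2r\log(1/\epsilon)+4\epsilon r.\end{aligned}$$

Fischer's inequality $|T|\le|U^TTU|\,|U_\perp^TTU_\perp|$ and (17) now yield $\mathbb E\Delta\le7\epsilon r$.

Next, $B$ is turned into an estimate of $\Theta$. The arithmetic–geometric mean inequality and Hölder's inequality for Schatten norms give

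$$re^{-\Delta/(2r)}\le\|B^{1/2}\Pi\|_1\le\|B^{1/4}\|_4\|B^{1/4}\Pi\|_2\|\Pi\|_4=\sqrt{r\operatorname{tr}(\Pi B^{1/2})}.$$

Thus $\operatorname{tr}(\Pi B^{1/2})\ge r-\Delta$, and so $\|B^{1/2}-\Pi\|_2^2\le2\Delta$. Let $\hat\Theta$ be twice the upper right block of $B^{1/2}$. Then $\mathbb E\|\hat\Theta-\Theta\|_2^2\le28\epsilon r$.

Since $H_1$ is constant, $\hat\Theta$ is a function of $(Q,W)$. The entropy bound for prefix codes and the Gaussian maximum-entropy bound give

$$b\log2\ge I(\Theta;Q,W)\ge h(\Theta)-\frac{r^2}2\log\frac{2\pi e\cdot28\epsilon}r. \tag{18}$$

Finally, an $r\times r$ matrix with independent $\mathcal N(0,1/(16r))$ entries has mean spectral norm at most $1/2$ [22]. It therefore lies in the unit ball with probability at least $1/2$. Its density is at most $(16r/(2\pi))^{r^2/2}$. The logarithm of the volume of that ball thus satisfies

$$h(\Theta)\ge\frac{r^2}2\log\frac{2\pi}{16r}-\log2.$$

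Substitution in (18), with $448e<1218$, proves (16). □

## VI. Conclusion

With independent fading and known statistics, the coordination required by multiuser water-filling is worth at most a factor of $e$ in power, or $m/2$ nats in total rate. This holds over the entire ergodic capacity region, and it is attained by averaging each covariance over the channels that its user cannot see. The constants are sharp as the number of users grows, and the factor becomes $K$ without independence. For the sum capacity under independent fading, shared randomness and a broadcast message of length independent of $K$ and the SNR reduce the factor to $1+\epsilon$.

Some questions remain. For a fixed number of independent users, the best factor is only shown to lie between $e^{1-1/K}$ and $\min\{e,K\}$. The extremal fading laws have a very large dynamic range, so particular laws may have a much smaller loss. The two feedback bounds differ by a factor of order $\min\{m,1/\epsilon\}$. They concern the sum capacity with one message per fading state, and no claim is made about the complexity of computing that message.
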